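\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\ND}{\mathbb{EHND}}
\newcommand{\CND}{\mathbb{CEHND}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\large\textbf{Finiteness and the Number of Solutions of Extended Horizontal Tensor Complementarity Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the extended horizontal tensor complementarity problem with $k+1$ tensors of order $m$ and dimension $n$. Its solution set stays finite under all lower order terms if and only if $(k+1)^n$ resultants are nonzero. There are then at most $B^n$ solutions, where $B=(k+1)(m-1)$, or $B=m$ for the tensor complementarity problem (TCP). For every $m\ge3$, this B\'ezout bound fails by an exponential factor once the condition is dropped. The largest number of isolated solutions and the largest number of connected components both grow like $\gamma^{n+o(n)}$, with the same $\gamma$, and $1.05B<\gamma\le2B-1$. If $B$ is even, an exponential excess also occurs for finite solution sets of non-degenerate problems. For the TCP with $m\ge600$, it occurs even when the solution set is finite for every right-hand side. For each $p\ge2$, our construction gives real systems of degree $p$ in $n$ unknowns with at least $(2^{1/p}-1)^{-n+o(n)}$ isolated zeros, against the maximum $p^n$ conjectured by Ottaviani and Shapiro.
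\end{abstract}

\section{Introduction}
Given matrices $A_0,\dots,A_k\in\R^{n\times n}$ $(k\ge1)$, positive vectors $d_1,\dots,d_{k-1}\in\R^n$ and $q\in\R^n$, the \emph{extended horizontal linear complementarity problem} (EHLCP) \cite{SG} asks for $x_0,\dots,x_k\in\R^n$ with $A_0x_0=q+\sum_{j=1}^kA_jx_j$ and
\begin{equation}\label{comp}
x_0\wedge x_1=0,\qquad (d_j-x_j)\wedge x_{j+1}=0\quad(1\le j\le k-1).
\end{equation}
The choice $k=1$, $A_0=I$ gives the linear complementarity problem (LCP). Two facts about these problems are basic. First, by a theorem of Murty \cite{Murty}, the LCP has finitely many solutions for every $q$ exactly when no principal minor of $A_1$ vanishes. Second, the solution set of an EHLCP is a union of $(k+1)^n$ convex sets. So it has at most $(k+1)^n$ isolated points, whatever the data.

Sharma and Vetrivel \cite{SV} replaced the matrices by a tuple $\hA=(\A_0,\dots,\A_k)$ of real tensors of order $m$ and dimension $n$. Their \emph{extended horizontal tensor complementarity problem} (EHTCP) consists of (\ref{comp}) and
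\[
\A_0x_0^{m-1}=q+\sum_{j=1}^k\A_jx_j^{m-1}.
\]
For $k=1$ this is the horizontal problem (HTCP) of \cite{YSP}. If also $\A_0$ is the identity tensor, it is the tensor complementarity problem (TCP) \cite{SQ}, which we call the \emph{standard case}.

Several papers have looked for a tensor form of Murty's theorem. Palpandi and Sharma \cite{PS} defined non-degenerate tensors and found that non-degeneracy is not equivalent to finiteness. The same holds for the $\ND$ tensors of \cite{SV}. The strong $\ND$ tensors of \cite{SV} do give finite solution sets, but they exist only in even order, and the condition is not necessary. A related sufficient condition for polynomial complementarity problems \cite{Gowda} is in \cite{SV2}. Finiteness for generic data is treated in \cite{Hieu,HIST,PN}. For generic tensors, B\'ezout's theorem bounds the number of solutions by $B^n$, where
\begin{equation}\label{B}
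B=(k+1)(m-1)\ \text{ in general},\qquad B=m\ \text{ in the standard case}.
\end{equation}
For $m=2$ this is the linear bound. We consider the following problems.
\begin{enumerate}
\item[(i)] Which condition on tensors takes the place of nonzero principal minors?
\item[(ii)] Does $B^n$ bound the number of isolated solutions for arbitrary data, as it does for matrices?
\item[(iii)] Does it at least bound the size of a finite solution set?
\end{enumerate}

The answer to (i) is non-degeneracy over $\mathbb C$. It is necessary and sufficient for the \emph{real} solution set to be finite under all lower order terms (Theorem \ref{crit}). For matrices the only lower order term is $q$, so this contains Murty's theorem.

The answer to (ii) is negative for every $m\ge3$ and $k\ge1$, and also in the standard case. Our main result, Theorem \ref{main}, shows that isolated solutions can be as numerous as connected components, up to a subexponential factor in $n$. The common growth rate $\gamma$ satisfies
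\[
1.05B<\gamma\le2B-1.
\]
For the TCP we obtain $\gamma\ge(3+\sqrt{13})/2$ when $m=3$, and $\gamma\ge(1/\ln2-o(1))m$ as $m\to\infty$.

The answer to (iii) is negative whenever $m\ge3$ and $B$ is even, already for $\ND$ tensors (Theorem \ref{fin}). For the TCP with $m\ge600$, it is negative even if the solution set is finite for every $q$ (Theorem \ref{fp}).

Problem (ii) has a counterpart in real algebraic geometry. For equations of unequal degrees, the number of isolated real zeros can exceed the product of the degrees \cite[Chapter 13]{Fulton}. For equations of a common degree $p$ in $n$ unknowns, Ottaviani and Shapiro conjectured that the maximum is $p^n$ \cite{Shapiro}. We recall an informally circulated quadratic counterexample with $1152$ zeros in ten unknowns, for which we have no reference. The ten-variable analogue of system (\ref{seed}) below has this count, so we claim neither that system nor the mere failure of the conjecture as new. Products of such systems have fewer than $2.1^n$ zeros. Corollary \ref{OS} gives the base $1/(2^{1/p}-1)$ in every degree $p\ge2$. This is $1+\sqrt2$ for quadrics and about $1.44p$ for large $p$.

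Some of our tools are classical. Smoothing products of linear forms is the traditional way to build real varieties with many components; see \cite{St} for its patchworking form for complete intersections. Chebyshev polynomials are used as in \cite{Ch}, and Lemma \ref{amp} is a tensor power argument.

Section \ref{s2} collects notation and known results. Section \ref{s3} adds lower order terms to the EHTCP and defines $\CND$ tensors. The three subsections of Section \ref{s4} treat the three problems in turn, and Section \ref{s5} concludes.

\section{Preliminaries}\label{s2}
We use the following notation.
\begin{enumerate}
\item[(i)] $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the vector of ones. The symbols $x\wedge y$, $x\ast y$ and $x^{[p]}$ denote the componentwise minimum, product and power.
\item[(ii)] We put $p=m-1$. A tensor $\A$ enters only through the homogeneous map of degree $p$ given by $(\A x^{p})_i=\sum a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}$. Every homogeneous polynomial map of degree $p$ arises in this way, and $\mathcal Ix^p=x^{[p]}$.
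\item[(iii)] For $G:\R^n\to\R^n$ and $S\subseteq[n]$, the map $G_S:\R^S\to\R^S$ is obtained by setting the variables outside $S$ to zero and keeping the components in $S$. For tensors this gives the principal subtensors.
\end{enumerate}

\begin{definition}[\cite{PS,SV}]
A tuple $\hA$ is an \emph{$\ND$ tensor} if the system
\begin{equation}\label{nd}
\A_0x_0^p=\sum_{j=1}^k\A_jx_j^p,\qquad x_i\ast x_j=0\quad(0\le i<j\le k)
\end{equation}
has only the zero real solution. A tensor $\A$ is \emph{non-degenerate} if $x\ast\A x^p=0$ has only the zero real solution. A tuple has the \emph{finiteness property} if its EHTCP has a finite solution set for all $q$ and $d_1,\dots,d_{k-1}$. For a single tensor this term refers to the TCP.
\end{definition}

\subsection{Polynomial Systems}
We need four standard facts.
\begin{enumerate}
\item[(F1)] The resultant ${\rm Res}(R)$ of a homogeneous polynomial map $R:\mathbb C^n\to\mathbb C^n$ of degree $p$ is a polynomial in its coefficients. It vanishes exactly when $R$ has a nonzero zero. If ${\rm Res}(R)\ne0$ and $\deg P<p$, then $R+P$ has at most $p^n$ complex zeros \cite[Chapter 3]{CLO}. For a tensor, the resultant is its determinant \cite{HHLQ}.
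\item[(F2)] The common zero set in $\R^l$ of any number of polynomials of degree at most $p$ has at most $(2p-1)^l$ connected components \cite{Milnor}.
\item[(F3)] A semialgebraic set has finitely many components, and it is infinite exactly when its dimension is positive. If all fibres of a surjective semialgebraic map $E\to E'$ have dimension at least (at most) $l$, then $\dim E$ is at least (at most) $\dim E'+l$ \cite{BCR}.
\item[(F4)] Let $T_p$ be the Chebyshev polynomial and $\tau(t)=\frac12(1-T_p(1-2t))$. On $[0,1]$, the polynomial $\tau$ starts at $0$ and moves back and forth between $0$ and $1$ in $p$ monotone strokes. All its critical points lie in $(0,1)$.
\end{enumerate}

\section{The EHTCP with Lower Order Terms}\label{s3}
\begin{definition}
Let $F_j(x)=\A_jx^p+P_j(x)$ for $0\le j\le k$, where each $P_j$ is a real polynomial map of degree less than $p$. The \emph{extended horizontal polynomial complementarity problem} (EHPCP) with \emph{leading tuple} $\hA$ consists of (\ref{comp}) and
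\[
F_0(x_0)=q+\sum_{j=1}^kF_j(x_j).
\]
It is \emph{standard} if $k=1$ and $F_0(x)=x^{[p]}$.
\end{definition}

In a standard problem $x_0$ is a continuous function of $x_1$, and the problem is $x_1\wedge(F_1(x_1)+q)=0$.

The map $z=-x_0+x_1+\dots+x_k$ is a homeomorphism from the set (\ref{comp}) onto $\R^n$. With $c_0=0$ and $c_j=d_1+\dots+d_j$, its inverse is
\[
x_0=(-z)^+,\qquad x_j=(z-c_{j-1})^+\wedge d_j\quad(1\le j<k),\qquad x_k=(z-c_{k-1})^+.
\]
We regard solution sets as subsets of $z$-space. The $k$ \emph{breakpoints} $(c_j)_i$ cut the $z_i$-axis into closed intervals, the \emph{levels} $0,\dots,k$. On level $j$, the only variable that moves with $z_i$ is $(x_j)_i$. A map $\sigma:[n]\to\{0,\dots,k\}$ selects a level on each axis, and hence a \emph{cell} of $\R^n$.

Call a function of $z$ \emph{admissible} if it equals $\sum_jf_j(x_j)$ for polynomials $f_j$ of degree at most $p$. An EHPCP is the same thing as a system of $n$ admissible equations. A continuous function of one coordinate $z_i$ is admissible if it is a polynomial of degree at most $p$ on each level.

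\begin{definition}
An \emph{extension} of $\hA$ is a tuple $(\mathcal B_0,\dots,\mathcal B_k)$ of order $m$ and dimension $n+l$, $l\ge0$, such that
\[
\mathcal B_j(x,y)^p=\big(G_j(x,y),\,y^{[p]}\big),\qquad G_j(x,0)=\A_jx^p\qquad(x\in\R^n,\ y\in\R^l).
\]
\end{definition}

\begin{lemma}\label{hom}
The solution set of an EHPCP of dimension $n$ is homeomorphic to that of an EHTCP of dimension $n+2$ whose tuple is an extension of the leading tuple. If the first problem is standard, so is the second.
\end{lemma}
\begin{proof}
Put $\mathcal B_j(x,a,b)^p=\big((a+b)^pF_j(x/(a+b)),\,a^p,\,b^p\big)$, and use the vectors $(d_j,1,1)$ and $(q,1,-k)$. The last two equations read
\[
a_0^p=1+\sum_{j\ge1}a_j^p,\qquad b_0^p+k=\sum_{j\ge1}b_j^p.
\]
Under (\ref{comp}), they hold exactly when $a_0=1$, $b_0=0$, and $a_j=0$, $b_j=1$ for $j\ge1$. Then $a_j+b_j=1$ for every $j$, and the first $n$ equations are the given ones.
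\end{proof}

We may also \emph{pad} a problem with a new coordinate $i$ and the equation $(x_0)_i^p=\sum_{j\ge1}(x_j)_i^p$. This forces $z_i=0$ and leaves the solution set unchanged.

A \emph{zigzag} on consecutive levels is a continuous function which on each level equals $\tau$ or $1-\tau$ after an affine change of variable. The change maps the level onto $[0,1]$; for an unbounded level we use a unit segment at its finite end instead. The value $0$ or $1$ at one end may be prescribed. By (F4), a zigzag takes each value in $(0,1)$ exactly $p$ times on each level, at interior points where its derivative is nonzero.

When all $d_j=\mathbf 1$, we write $Z$ for a zigzag on the whole axis with $Z(-1)=1$. It makes $B=(k+1)p$ strokes on $[-1,k]$. So it has $\lfloor B/2\rfloor$ zeros in $(-1,k)$, and each is a strict local minimizer. If $B$ is even, then $Z\ge0$ on $\R$.

\subsection{Complex Non-degenerate Tensors}
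\begin{definition}
The tuple $\hA$ is a \emph{complex extended horizontal non-degenerate} ($\CND$) tensor if (\ref{nd}) has only the zero solution in complex vectors.
\end{definition}

For $\sigma:[n]\to\{0,\dots,k\}$, let $z^{(j)}$ be the vector obtained from $z$ by setting the coordinates outside $\sigma^{-1}(j)$ to zero. Put
\[
R_\sigma(z)=\A_0(z^{(0)})^p-\sum_{j=1}^k\A_j(z^{(j)})^p.
\]
For $m=2$ these are the column representative matrices of \cite{SG}, up to the signs of columns.

\begin{proposition}\label{basic}
\begin{enumerate}
\item[\rm(i)] $\hA$ is $\CND$ if and only if ${\rm Res}(R_\sigma)\ne0$ for all $\sigma$.
\item[\rm(ii)] In every order, the $\CND$ tensors form an open dense set.
\item[\rm(iii)] Extensions of $\ND$ (or $\CND$) tensors are $\ND$ (or $\CND$).
\end{enumerate}
\end{proposition}
\begin{proof}
Vectors $x_0,\dots,x_k$ have disjoint supports exactly when $x_j=z^{(j)}$ for some $z$ and $\sigma$. So (i) follows from (F1). No ${\rm Res}(R_\sigma)$ vanishes at $(\mathcal I,\dots,\mathcal I)$, which gives (ii). For an extension, each of the last $l$ equations in (\ref{nd}) has at most one nonzero term. Hence all $y_j$ vanish, and (iii) follows.
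\end{proof}

\begin{example}\label{ex}
Let $n=2$ and $\A x^3=\|x\|^2x$. This map is strictly monotone, so its TCP never has two solutions. But $(\mathcal I,\A)$ is not $\CND$, because $\A(1,\ii)^3=0$. A lower order term reveals this complex zero: the map $\A x^3-x$ vanishes on the whole unit circle.
\end{example}

\section{The Size of the Solution Set}\label{s4}
\subsection{Finiteness Results}
The phenomenon in Example \ref{ex} is general. Every nonzero complex solution of (\ref{nd}) produces a real curve of solutions.

\begin{theorem}\label{crit}
For $m\ge2$ and $k\ge1$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\hA$ is a $\CND$ tensor.
\item[\rm(ii)] Every EHPCP with leading tuple $\hA$ has a finite solution set.
\item[\rm(iii)] Every extension of $\hA$ has the finiteness property.
\end{enumerate}
In that case, each problem in {\rm(ii)} has at most $((k+1)(m-1))^n$ solutions.
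\end{theorem}
\begin{proof}
Assume (i). On the cell $\sigma$, take the variables $(x_{\sigma(i)})_i$ as unknowns. The EHPCP becomes a polynomial system with leading part $R_\sigma$, so it has at most $p^n$ solutions there by (F1). This proves (ii) and the bound. Together with Proposition \ref{basic}(iii), it also proves (iii). Lemma \ref{hom} shows that (iii) implies (ii).

Now suppose that (i) fails, and let $(\zeta_0,\dots,\zeta_k)$ be a nonzero complex solution of (\ref{nd}). Choose $\sigma$ with ${\rm supp}\,\zeta_j\subseteq\sigma^{-1}(j)$ for all $j$. Fix any $d_1,\dots,d_{k-1}$ and an interior point $(x_0^*,\dots,x_k^*)$ of the cell $\sigma$. After scaling the $\zeta_j$ by a small common factor, the nonconstant curve
\[
x_j(\theta)=x_j^*+e^{\ii\theta}\zeta_j+e^{-\ii\theta}\overline{\zeta_j}\qquad(\theta\in\R,\ 0\le j\le k)
\]
satisfies (\ref{comp}). Expanding gives
\[
\A_jx_j(\theta)^p=2\,{\rm Re}\big(e^{\ii p\theta}\A_j\zeta_j^p\big)+t_j(\theta),
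\]
where $t_j$ is a real trigonometric polynomial of degree less than $p$. We claim that $t_j(\theta)=-P_j(x_j(\theta))$ for a polynomial map $P_j$ of degree less than $p$.

Case 1. If $\zeta_j=0$, then $t_j$ is constant.

Case 2. If ${\rm Re}\,\zeta_j$ and ${\rm Im}\,\zeta_j$ are linearly independent, then $\cos\theta$ and $\sin\theta$ are affine functions of $x_j(\theta)$. The claim follows.

Case 3. Otherwise $\zeta_j=e^{\ii\alpha}v$ with $v\ne0$ real. Then $t_j$ is an even function of $\theta+\alpha$. So it is a polynomial of degree less than $p$ in $\cos(\theta+\alpha)$, which is an affine function of $x_j(\theta)$.

With these $P_j$ we have
\begin{equation}\label{harm}
F_j(x_j(\theta))=2\,{\rm Re}\big(e^{\ii p\theta}\A_j\zeta_j^p\big).
\end{equation}
By (\ref{nd}), the whole curve solves the EHPCP with $q=0$. Thus (ii) fails.
\end{proof}

In the standard case, only one of the two maps needs lower order terms. In order three, changes of sign are enough.

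\begin{corollary}
For a tensor $\A$ of order $m\ge2$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] Every principal subtensor of $\A$ has nonzero determinant.
\item[\rm(ii)] The problem $x\wedge(\A x^p+P(x))=0$ has finitely many solutions whenever $\deg P<p$.
\end{enumerate}
There are then at most $m^n$ solutions. For $m=3$, both conditions are equivalent to:
\begin{enumerate}
\item[\rm(iii)] The tensor $x\mapsto D\A(Dx)^2$ has the finiteness property for every diagonal matrix $D$ with entries $\pm1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (i), at most $p^{|S|}$ solutions have support $S$, and $\sum_Sp^{|S|}=m^n$. Condition (i) is invariant under $D$, so it implies (ii) and (iii).

If (i) fails, there is a complex $\zeta\ne0$ such that $\A\zeta^p$ vanishes on $S={\rm supp}\,\zeta$. Form the curve above around a point $x^*\ge0$ with support $S$. By (\ref{harm}), for a suitable $P$ the components of $\A x^p+P(x)$ in $S$ vanish on the curve. Adding large constants to the other components contradicts (ii).

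For $m=3$, take $x^*=0$ instead. Then $\A x(\theta)^2$ has only the frequencies $0$ and $\pm2$, so its components in $S$ are constant. Some arc of the curve lies in an open orthant of $\R^S$. A suitable $D$ moves it into the positive orthant, and a suitable $q$ then contradicts (iii).
\end{proof}

\subsection{Isolated Solutions}
From now on $m\ge3$. Fix one of two classes: all EHTCPs with given $m$ and $k$, or all TCPs of order $m$. Let $B$ be as in (\ref{B}). Let $\iota(n)$ be the largest number of isolated solutions, and $\kappa(n)$ the largest number of connected components of the solution set, over the problems of dimension $n$ in the class.

\begin{theorem}\label{main}
Let $m\ge3$, and let $\beta$ be the positive root of
\[
\Big(1+\frac1\beta\Big)^{p}+\frac{B-p}{\beta}=2.
\]
Then $\iota(n)^{1/n}$ and $\kappa(n)^{1/n}$ converge to the same limit $\gamma$, and $\kappa(n)\le\gamma^n$ for all $n$. Moreover,
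\[
\gamma\ge\beta\qquad\text{and}\qquad1.05B<\gamma\le2B-1.
\]
\end{theorem}

\begin{remark}
For the TCP, $\beta=(3+\sqrt{13})/2$ when $m=3$, $\beta\approx4.69$ when $m=4$, and $\beta/m\to1/\ln2$ as $m\to\infty$. For the HTCP of order three, $\beta=2+\sqrt5$.
\end{remark}

The proof has two ingredients. The first turns local minima into isolated solutions at almost no cost. Let $f$ be continuous on a closed set $X$. A \emph{well} of $f$ in $X$ is a nonempty compact set $W\subseteq X$ such that every minimizer of $f$ on $W$ is an interior point of $W$ relative to $X$. A strict local minimizer lies in arbitrarily small wells.

\begin{lemma}\label{amp}
Let $X$ be the solution set of an EHPCP of dimension $n$, and let an admissible function $f$ have $A\ge1$ pairwise disjoint wells in $X$. In the standard case, assume that the problem is standard and that $f$ depends only on $x_1$. Then
\[
\liminf_{N\to\infty}\iota(N)^{1/N}\ge A^{1/n}.
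\]
\end{lemma}
\begin{proof}
For a well $W$, the function $h\mapsto\min_W(f+\langle h,z\rangle)$ is concave, and hence differentiable almost everywhere. At a point of differentiability the minimizer is unique. For small $h$ it is still interior to $W$, by compactness. So after adding a linear function, we may assume that $f$ has $A$ strict local minimizers on $X$. In the standard case we add $\langle h,x_1\rangle$ instead; this suffices because $x_1$ determines the solution.

The set $X^K$ is the solution set of an EHPCP of dimension $Kn$. On it, $g=f(z^1)+\dots+f(z^K)$ has $A^K$ strict local minimizers. The value of $g$ at one of them depends only on how often each of the $A$ points occurs. Hence at least $A^K/(K+1)^A$ of them share a value $v$.

Add one coordinate $z'$, with level variables $x_0',\dots,x_k'$, and the equation
\[
(x_0')^p=v-g-\sum_{j\ge1}x_j'.
\]
Every solution has $g\le v$, with equality exactly when $z'=0$. So each strict local minimizer of value $v$, together with $z'=0$, is an isolated solution. Lemma \ref{hom} gives $\iota(Kn+3)\ge A^K/(K+1)^A$. Padding shows that $\iota$ is nondecreasing. Now let $K\to\infty$.
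\end{proof}

The second ingredient is a variety with more wells than the B\'ezout number. Fix integers $c,r\ge1$. For $\xi\in\R^r$, $s\in\R$ and $i\in[c]$, put
\[
P_\xi(t)=t^{r+1}+\xi_rt^r+\dots+\xi_1t,\qquad N_i=\{(i-1)p+1,\dots,ip\},
\]
\[
E_i^\varepsilon(\xi,s)=\prod_{t\in N_i}\big(P_\xi(t)-s\big)-\varepsilon\prod_{t\in N_i}\big(P_\xi(t-\tfrac12)-s\big).
\]
Each $E_i^\varepsilon$ has degree at most $p$ in $(\xi,s)$. For $J\subseteq[c]$, let
\[
V_J^\varepsilon=\big\{(\xi,(s_i)_{i\in J}):\ E_i^\varepsilon(\xi,s_i)=0\ \text{ for all }i\in J\big\}.
\]
A \emph{pattern} on $J$ is a family $S=(S_i)_{i\in J}$ of nonempty sets $S_i\subseteq N_i$ with $\sum_{i\in J}(|S_i|-1)=r$.

\begin{lemma}\label{wells}
There are distinct points $v_S$, one for each pattern $S$ on $J$, with the following property. Every neighbourhood of $v_S$ contains a well of $-\xi_r$ in $V_J^\varepsilon$, for all sufficiently small $\varepsilon>0$.
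\end{lemma}
\begin{proof}
\emph{Step 1: the point $v_S$.} A \emph{gap} is an open interval between two consecutive elements of the same $S_i$. There are $r$ gaps, and they are disjoint. List them from left to right as $\Gamma_l=(a_l,b_l)$. For $i\in J$ and $t\in S_i$, put $y_t=P_\xi(t)-s_i$.

The affine map $(\xi,s)\mapsto y$ acts between spaces of dimension $r+|J|$. Suppose that two points have the same image, and let $R$ be the difference of their polynomials. Then $\deg R'\le r-1$, and by Rolle's theorem $R'$ has a zero in every gap. Since $R(0)=0$, we get $R=0$, and the two points coincide. So the map is bijective.

Let $v_S=(\bar\xi,\bar s)$ be the point with $y=0$, and write $P=P_{\bar\xi}$. The derivative $P'$ has degree $r$ and a zero in each gap. These are all its zeros, and they are simple. Thus $P'\ne0$ on every $S_i$, and
\begin{equation}\label{sign}
{\rm sgn}\,P'(b_l)=(-1)^{r-l}=-{\rm sgn}\,P'(a_l).
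\end{equation}
The interval $I_i=[(i-1)p+\frac12,\,ip]$ contains exactly $|S_i|-1$ zeros of $P'$. By Rolle's theorem again,
\begin{equation}\label{zeros}
\{t\in I_i:\ P(t)=\bar s_i\}=S_i.
\end{equation}
In particular, $v_S$ determines $S$. We use the affine coordinates $\eta_t=-y_t/P'(t)$, which are centred at $v_S$.

\emph{Step 2: the objective.} A polynomial with zero integral over a gap has a zero in that gap. So the integrals over the $r$ gaps are coordinates on the polynomials of degree at most $r-1$. Let $Q_1,\dots,Q_r$ be the dual basis. The polynomial $Q_l$ has a zero in each gap other than $\Gamma_l$. Hence it has degree $r-1$, has no further zero, and is positive on $\Gamma_l$. Its leading coefficient is therefore $(-1)^{r-l}\omega_l$ with $\omega_l>0$.

We have $(P_\xi-P)'=\sum_l(y_{b_l}-y_{a_l})Q_l$. Comparing the coefficients of $t^{r-1}$ and using (\ref{sign}), we get
\begin{equation}\label{obj}
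\bar\xi_r-\xi_r=\frac1r\sum_{l=1}^r\omega_l\big(|P'(a_l)|\eta_{a_l}+|P'(b_l)|\eta_{b_l}\big)=\sum_t\lambda_t\eta_t.
\end{equation}
For $t\in S_i$, we have $\lambda_t>0$ if $|S_i|\ge2$, and $\lambda_t=0$ if $|S_i|=1$.

\emph{Step 3: the equations.} Near $v_S$, the equation $E_i^\varepsilon=0$ can be written as
\begin{equation}\label{local}
\prod_{t\in S_i}\eta_t=\varepsilon u_i(\eta),
\end{equation}
where
\[
u_i=\prod_{t\in S_i}\frac{P_\xi(t-\frac12)-s_i}{-P'(t)}\ \prod_{t\in N_i\setminus S_i}\frac{P_\xi(t-\frac12)-s_i}{P_\xi(t)-s_i}.
\]
By (\ref{zeros}), the polynomial $P-\bar s_i$ has no zero in $[t-\frac12,t)$ for $t\in N_i$, and it vanishes at $t$ exactly when $t\in S_i$. So every factor of $u_i$ is positive at $v_S$. Choose $\delta>0$ so that the cube $\|\eta\|_\infty\le\delta$ lies in the given neighbourhood and all these factors are continuous and positive on it.

\emph{Step 4: the well.} Let $W$ be the compact set of points of $V_J^\varepsilon$ with $0\le\eta_t\le\delta$ for all $t$. By (\ref{local}), no $\eta_t$ vanishes on $W$. Thus a point of $W$ with all $\eta_t<\delta$ is interior relative to $V_J^\varepsilon$.

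For small $\varepsilon$, Brouwer's theorem gives a solution of
\[
\eta_t=(\varepsilon u_i(\eta))^{1/|S_i|}\qquad(i\in J,\ t\in S_i)
\]
with all $\eta_t\in[0,\delta]$. This point lies in $W$, and its value in (\ref{obj}) tends to $0$ with $\varepsilon$.

On the other hand, let a point of $W$ have $\eta_t=\delta$ for some $t\in S_i$. For small $\varepsilon$, (\ref{local}) forces $|S_i|\ge2$. The value in (\ref{obj}) is then at least $\lambda_t\delta>0$. So for small $\varepsilon$ such a point is not a minimizer, and $W$ is a well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The limit.} The function $f=\sum_j\|x_j\|^2$ is admissible, since $p\ge2$, and it is proper on every solution set. In the standard case we take $f=\|x_1\|^2$. By (F3), the components of a solution set are closed and relatively open. Their intersections with a large sublevel set of $f$ are disjoint wells. Lemma \ref{amp} gives
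\[
\sup_n\kappa(n)^{1/n}\le\liminf_N\iota(N)^{1/N}.
\]
Since $\iota\le\kappa$, both sequences converge to $\gamma=\sup_n\kappa(n)^{1/n}$.

\emph{The upper bound.} Place each $z_i$ either in one of $k+1$ open levels or at one of $k$ breakpoints. An isolated solution with $l$ coordinates in open levels is an isolated zero of the corresponding system of degree at most $p$ in $\R^l$. By (F2),
\[
\iota(n)\le\big((k+1)(2p-1)+k\big)^n=(2B-1)^n.
\]
In the standard case, discard the unknown $z_i$ and the $i$th equation whenever $z_i<0$; they express only a strict inequality on $x_1$. This gives $\iota(n)\le((2p-1)+2)^n=(2B-1)^n$.

\emph{The bound $\gamma\ge\beta$.} Fix $c,r\ge1$ and put $n=r+c$. Consider the points $v_S=(\bar\xi,\bar s)$ for all patterns on all sets $J\subseteq[c]$. Choose $M$ larger than the absolute values of all their coordinates and of all $P_{\bar\xi}(t)$, $t\in[cp]$. Take $d_j=2M\mathbf 1$ and write $(\xi,s)=x_1-M\mathbf 1$. Consider the EHPCP
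\begin{align}
(x_0)_a^p&=\sum_{j\ge2}(x_j)_a^p&&(a\in[r]),\label{base}\\
Y(z_{r+i})&=E_i^\varepsilon(\xi,s_i)&&(i\in[c]).\label{fibre}
\end{align}
Here $Y$ is continuous and vanishes on level $1$. For a large constant $L$, it equals $L$ times a zigzag on level $0$, and $(-1)^pL$ times a zigzag on the levels $2,\dots,k$. In the standard case we take $Y(z_{r+i})=(x_0)_{r+i}^p$ instead.

Equations (\ref{base}) say only that $z_1,\dots,z_r$ lie in level $1$. If $z_{r+i}$ lies in level $1$, then (\ref{fibre}) reads $E_i^\varepsilon(\xi,s_i)=0$. On level $0$ we have $s_i=-M$, and on the higher levels $s_i=M$. For $\xi$ near any $\bar\xi$, small $\varepsilon$ and large $L$,
\[
0<E_i^\varepsilon(\xi,-M)<L,\qquad0<(-1)^pE_i^\varepsilon(\xi,M)<L.
\]
So (\ref{fibre}) has exactly $B-p$ solutions $z_{r+i}$ outside level $1$. They depend continuously on $\xi$ and lie in fixed disjoint open intervals.

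Choose a set $J$, a pattern $S$ on $J$, and one of these $B-p$ branches for each $i\notin J$. A relatively open part of the solution set then projects homeomorphically onto the part of $V_J^\varepsilon$ in a fixed small neighbourhood of $v_S$. Lift the well given by Lemma \ref{wells}. One small $\varepsilon$ serves all choices, and different choices give disjoint wells of $-\xi_r$. Their number is the coefficient $A_{c,n}$ of $u^n$ in $w(u)^c$, where
\[
w(u)=(B-p)u+\sum_{a=1}^p\binom pau^a.
\]
By Lemma \ref{amp}, $A_{c,n}\le\gamma^n$ for all $n>c$.

Now $w(1/\beta)=1$, and $\beta>B$ because $w(u)>Bu$ for $u>0$. Since $A_{c,c}=B^c$, we obtain
\[
1=\sum_{n=c}^{cp}A_{c,n}\beta^{-n}\le(B/\beta)^c+\sum_{n=c+1}^{cp}(\gamma/\beta)^n.
\]
If $\gamma<\beta$, the right side tends to $0$ as $c\to\infty$. Hence $\gamma\ge\beta$.

\emph{The bound $\gamma>1.05B$.} In the standard case $\binom p2\ge B^2/9$. So $w(1/(1.05B))>1$, and $\beta>1.05B$.

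In the general case we use a second construction, with $d_j=\mathbf 1$. Let $\Lambda$ be a continuous function that is affine on each level and maps each segment $[j-1,j]$, $0\le j\le k$, onto $[0,1]$. Choose pairwise disjoint intervals $[a_{il},b_{il}]\subset(0,1)$ of positive length, for $i\in[19]$ and $1\le l\le\lfloor p/2\rfloor$. Put $\psi_i(t)=\prod_l(t-a_{il})(t-b_{il})$, so that $|\psi_i|<1$ on $[0,1]$. In dimension $20$, take the equation $0=0$ and
\[
Z(z_i)=\psi_i(\Lambda(z_{20}))\qquad(i\in[19]).
\]

The function $\psi_i\circ\Lambda$ passes from negative to positive values at $(k+1)\lfloor p/2\rfloor$ points of $(-1,k)$. Let $z_{20}$ be one of them, and let $z_i$ be a zero of $Z$ in $(-1,k)$. Each of the other $18$ equations has $B$ solutions. Since $Z\ge0$ near $z_i$ and $Z$ has finite fibres, all these points are strict local minimizers of $z_{20}$ on the solution set. Their number is
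\[
19(k+1)\lfloor p/2\rfloor\lfloor B/2\rfloor B^{18}\ \ge\ 19\cdot\tfrac13\cdot\tfrac49\,B^{20}\ >\ (1.05B)^{20}.
\]
Here we used that $B\ge9$ if $B$ is odd. Lemma \ref{amp} completes the proof.
\end{proof}

\begin{corollary}\label{OS}
Let $p\ge2$ and $0<b<1/(2^{1/p}-1)$. For all large $n$, some system of at most $n$ real polynomials of degree at most $p$ has at least $b^n$ isolated zeros in $\R^n$. In particular, the conjecture of Ottaviani and Shapiro fails by an exponential factor in every degree $p\ge2$.
\end{corollary}
\begin{proof}
The proof of Lemma \ref{amp} applies to ordinary polynomial systems, with $(z')^2=v-g$ as the last equation and without homogenization. Apply it to the varieties $V_{[c]}^\varepsilon$. Their wells are counted as above with $B=p$, that is, by $w(u)=(1+u)^p-1$. The corresponding root is $\beta=1/(2^{1/p}-1)>p$.
\end{proof}

\subsection{Large Finite Solution Sets}
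The problems built so far may have non-isolated solutions as well. We now obtain an exponential excess with no such solutions.

\begin{theorem}\label{fin}
Let $m\ge3$, and let $B$ be even. There is $b>B$ such that, for all large $n$, some problem of dimension $n$ in the class has an $\ND$ tuple and a finite solution set with at least $b^n$ elements. This covers the HTCP in every order $m\ge3$ and the TCP in every even order $m\ge4$.
\end{theorem}
\begin{proof}
Take $d_j=\mathbf 1$ and the function $Z$ of Section \ref{s3}. In the standard case, where $p$ is odd, put instead $Z(t)=(-t)^p$ for $t\le0$ and $Z(t)=\tau(t)$ for $t\ge0$. In both cases $Z\ge0$ has degree exactly $p$ on each level, has $B/2$ zeros, and takes each value in $(0,1)$ exactly $B$ times.

Let $N=8B^2+1$. Choose distinct points $y^0,\dots,y^N$ in order along the quarter circle $C=\{y\in\R^2_+:4\|y\|^2=1\}$, with $y^0$ and $y^N$ at its ends. Let $\ell_i$ be an affine function that vanishes at $y^{i-1}$ and $y^i$, is negative on the arc between them, and has values in $(0,1)$ on the rest of $C$. In dimension $N+2$, write $y$ for the first two coordinates of $x_1$, and consider
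\begin{align*}
(x_0)_a^p&=(4\|y\|^2-1)\,y_a^{p-2}+\sum_{j\ge2}(x_j)_a^p&&(a=1,2),\\
Z(z_{2+i})&=\ell_i(y)&&(i\in[N]).
\end{align*}

The first two equations exclude $y_a\ge1$. So $(x_j)_a=0$ for $j\ge2$, and $y$ determines $z_1$ and $z_2$. They also force $y=0$ or $y\in C$. The other equations require $\ell_i(y)\ge0$ for all $i$, which leaves only $y\in\{0,y^0,\dots,y^N\}$. As $Z$ has finite fibres, the solution set is finite.

At each of $y^1,\dots,y^{N-1}$, exactly two of the $\ell_i$ vanish. Hence there are at least
\[
(N-1)(B/2)^2B^{N-2}=2B^{N+2}
\]
solutions.

Consider a real solution of (\ref{nd}) for the leading tuple. If $y_a\ne0$, the $a$th equation gives $4\|y\|^2y_a^{p-2}=0$, which is impossible. So $y=0$. Each equation then has at most one nonzero term, and all variables vanish. Thus the leading tuple is $\ND$, and so is that of $K$ independent copies.

By Lemma \ref{hom} and Proposition \ref{basic}(iii), we get an $\ND$ problem of dimension $n=K(N+2)+2$ whose solution set is finite and has at least $2^KB^{n-2}$ points. Padding covers the other dimensions. Any $b$ with $B<b<2^{1/(N+2)}B$ will do.
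\end{proof}

Finally, even the finiteness property does not restore the B\'ezout bound.

\begin{theorem}\label{fp}
Let $m\ge600$ and $b=1.044(m-25)$, so that $b>m$. For all large $n$, there is a non-degenerate tensor of order $m$ and dimension $n$ whose TCP has finitely many solutions for every $q$, and at least $b^n$ solutions for some $q$.
\end{theorem}
\begin{proof}
\emph{Step 1: a finite real variety.} Consider the following system in $23$ unknowns:
\begin{equation}\label{seed}
s_0^2=t(21-t),\qquad s_i^2=(t-i+1)(t-i)\quad(i\in[21]).
\end{equation}
A real solution has $t\in\{0,1,\dots,21\}$, and for each such $t$ exactly two right sides vanish. So there are $22\cdot2^{20}$ real solutions, all in $[-21,21]^{23}$. The quadratic parts $s_0^2+t^2$ and $s_i^2-t^2$ have no common real zero other than $0$.

Write $p=2h+e$ with $e\in\{23,24\}$, and replace the $a$th unknown by $22\,T_h(2x_a-1)$. This gives a map $\rho:\R^{23}\to\R^{22}$ of degree $2h$ with exactly $\frac{11}4(2h)^{23}$ real zeros, all of them positive vectors. Its leading part $\rho^\infty$ has no real zero other than $0$.

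\emph{Step 2: making all fibres finite.} Let $\mathcal L$ be the space of $23\times22$ matrices $L(x)$ of polynomials of degree at most $e$. Put $G=L\rho$. Its part of degree $p$ is $G^\infty=L^\infty\rho^\infty$, where $L^\infty$ is the part of $L$ of degree $e$. We claim that, for some $L$, the maps $G_S$ and $G_S^\infty$ have finite fibres for every nonempty $S\subseteq[23]$. Fix $S$ and put $l=|S|\le e$.

Take distinct points $x^0,\dots,x^l\in\R^S$ at which $\rho\ne0$. Polynomials of degree at most $e$ interpolate arbitrary values at these points. So $G_S(x^0)=\dots=G_S(x^l)$ imposes $l^2$ independent linear conditions on $L$. By (F3), the set of all such $(L,x^0,\dots,x^l)$ has dimension at most
\[
\dim\mathcal L+l(l+1)-l^2=\dim\mathcal L+l.
\]
If $G_S$ has an infinite fibre, then the part of this set over $L$ has dimension at least $l+1$, because $\rho^{-1}(0)$ is finite. Hence such $L$ lie in a set of dimension less than $\dim\mathcal L$.

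For a unit vector $x\in\R^S$, the equation $G_S^\infty(x)=0$ imposes $l$ independent conditions on $L$, while the unit sphere has dimension $l-1$. So for $L$ outside a set of lower dimension, $G_S^\infty$ vanishes only at $0$. Each of its fibres then meets every line through $0$ in at most two points. Forms of degree $e$ interpolate arbitrary values at $l+1$ pairwise non-proportional points. The preceding count, restricted to such tuples, therefore applies to $G_S^\infty$. This proves the claim.

\emph{Step 3: the tensor.} Fix such an $L$. In dimension $23K+1$, define
\[
\A(x^1,\dots,x^K,a)^p=\big(a^pG(x^1/a),\dots,a^pG(x^K/a),\,a^p\big).
\]
For any $q$, the last row of the TCP determines $a\ge0$. The problem then splits into $K$ problems with the map $a^pG(\cdot/a)$ if $a>0$, or $G^\infty$ if $a=0$. By Step 2, each has finitely many solutions with a given support. So $\A$ has the finiteness property. It is non-degenerate because every $G_S^\infty$ vanishes only at $0$.

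For $q=(0,\dots,0,-1)$ we have $a=1$, and every $K$-tuple of zeros of $\rho$ gives a solution. Since $2h\ge m-25$ and $\frac{11}4>1.044^{23}$, we have $\frac{11}4(2h)^{23}>b^{23}$. Padding preserves both properties of $\A$ and gives the result for all large $n$.
\end{proof}

\section{Conclusions}\label{s5}
Murty's theorem extends to the EHTCP once determinants are read as resultants and the vector $q$ is replaced by arbitrary lower order terms. The linear bound on the number of isolated solutions does not extend. For every order $m\ge3$, their maximum number has the same growth rate $\gamma$ as the maximum number of components, and $1.05B<\gamma\le2B-1$. Finite solution sets of $\ND$ problems also exceed the B\'ezout bound exponentially when $m\ge3$ and $B$ is even. So do those of TCPs with the finiteness property when $m\ge600$. We have not determined $\gamma$ exactly, and we do not know whether the restrictions on $B$ and $m$ in the last two statements can be relaxed to $m\ge3$.

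\begin{thebibliography}{99}
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{Ch} S. V. Chmutov, Examples of projective surfaces with many singularities, \emph{J. Algebraic Geom.} 1 (1992), 191--196.
\bibitem{CLO} D. Cox, J. Little, D. O'Shea, \emph{Using Algebraic Geometry}, 2nd ed., Springer, 2005.
\bibitem{Fulton} W. Fulton, \emph{Intersection Theory}, 2nd ed., Springer, 1998.
\bibitem{Gowda} M. S. Gowda, Polynomial complementarity problems, arXiv:1609.05267.
\bibitem{Hieu} V. T. Hieu, On the $R_0$-tensors and the solution map of tensor complementarity problems, arXiv:1807.00320.
\bibitem{HIST} V. T. Hieu, A. N. Iusem, P. H. Schm\"olling, A. Takeda, Univariate representations of solutions to generic polynomial complementarity problems, arXiv:2410.21810.
\bibitem{HHLQ} S. Hu, Z.-H. Huang, C. Ling, L. Qi, E-determinants of tensors, arXiv:1109.0348.
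\bibitem{Milnor} J. Milnor, On the Betti numbers of real varieties, \emph{Proc. Amer. Math. Soc.} 15 (1964), 275--280.
\bibitem{Murty} K. G. Murty, On the number of solutions to the complementarity problem and spanning properties of complementary cones, \emph{Linear Algebra Appl.} 5 (1972), 65--108.
\bibitem{PS} K. Palpandi, S. Sharma, Tensor complementarity problems with finite solution sets, \emph{J. Optim. Theory Appl.} 190 (2021), 951--965.
\bibitem{PN} T.-S. Pham, C. H. Nguyen, Complementary problems with polynomial data, arXiv:1908.00332.
\bibitem{Shapiro} B. Shapiro, Problems around polynomials: the good, the bad and the ugly, \emph{Arnold Math. J.} 1 (2015), 91--99.
\bibitem{SV} S. Sharma, V. Vetrivel, Extended horizontal tensor complementarity problems, arXiv:2504.07925.
\bibitem{SV2} S. Sharma, V. Vetrivel, On the finiteness property of the polynomial complementarity problem, arXiv:2507.20339.
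\bibitem{SQ} Y. Song, L. Qi, Properties of some classes of structured tensors, \emph{J. Optim. Theory Appl.} 165 (2015), 854--873.
\bibitem{St} B. Sturmfels, Viro's theorem for complete intersections, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 21 (1994), 377--386.
\bibitem{SG} R. Sznajder, M. S. Gowda, Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems, \emph{Linear Algebra Appl.} 223/224 (1995), 695--715.
\bibitem{YSP} P. K. Yadav, S. Sharma, K. Palpandi, The horizontal tensor complementarity problem, arXiv:2312.01400.
\end{thebibliography}
\end{document}
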